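# A Short Proof That Maximum Likelihood Can Choose the Wrong Tree Topology When Rate Variation Is Ignored

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Likelihood methods for reconstructing an evolutionary tree often assume that all characters evolve at the same rate. Chang (1996) showed that, for binary characters on four taxa, any proportion of invariable characters strictly between 0 and 1 can make such a method converge to the wrong topology. This happens when two nonadjacent branches have a fixed common positive length and the other three have a sufficiently small common positive length. We give a short, self-contained proof. The likelihood of every tree with the true topology is bounded by a product of two coin-tossing likelihoods, and a single derivative shows that one fixed tree with a wrong topology exceeds this bound. No Wald-type convergence theorem or exact fit to the mixture is needed. For trees of the same shape with finite branch lengths, the argument extends to the Jukes–Cantor model with any number of states and any nonconstant distribution of finite rates.

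## 1. INTRODUCTION

A method for estimating a tree topology is *positively misleading* if it settles on an incorrect topology as characters accumulate. Felsenstein [1] showed that parsimony can behave in this way on a four-taxon tree with two long, nonadjacent branches. Chang [2] showed that maximum likelihood can do the same when some characters are invariable and the fitted model does not allow for them. This is the main theorem of his paper (Theorem 5.3 there), and our purpose is to simplify its proof.

Chang first shrinks the three short branches to zero and proves that the resulting mixture is exactly the distribution of an unmixed tree with another topology. A distance inequality then shows that the two remaining topologies cannot produce this distribution. Next, a compactness and uniform continuity argument is used to carry the maximized expected log-likelihoods back to positive branch lengths. Finally, a variant of Wald's theorem [3], stated without proof, passes from expected log-likelihoods to samples.

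Later work has found the phenomenon in other settings. Štefankovič and Vigoda [4], building on Mossel and Vigoda [5], proved inconsistency for certain mixtures by perturbing a star tree. Matsen and Steel [6] constructed mixtures on one topology that exactly mimic an unmixed tree on another. The components of the mixtures in [4,6] have nonproportional branch lengths, so these results do not contain Chang's theorem. For DNA characters with gamma-distributed rates, Gaut and Lewis [7] had observed inconsistency in simulations. For distance methods, general results are given by Susko et al. [8] and McTavish et al. [9].

We keep Chang's example and his idea of starting with short branches of length zero, but replace the four steps above by two short calculations. The first uses the independence of changes along disjoint paths, the fact behind one of the invariants of Cavender and Felsenstein [10]. It bounds the likelihood over a whole topology, for every data set, so no uniform convergence has to be proved. The second exhibits a tree that exceeds the bound. It is a first-order perturbation of a star tree, in the spirit of [4,5], and the derivative involved is the usual directional derivative of a mixture likelihood [11].

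Section 2 sets up the example. Section 3 treats Chang's companion result on distance methods for completeness. Section 4, which does not depend on Section 3, proves the main theorem and then extends it.

## 2. MARKOV MODELS AND RATE HETEROGENEITY

We use the setting of [2]. There are four taxa $A,B,C,D$ and three topologies $\mathcal T_{AB},\mathcal T_{AC},\mathcal T_{AD}$, named for the taxon paired with $A$. A Markov model $\theta$ consists of a topology and five branch lengths in $[0,\infty]$. Character states lie in $\{0,1\}$ and are added modulo 2. The state $X_A$ is uniform. Across a branch of length $t$ the state changes with probability

$$p(t)=\tfrac12(1-e^{-2t}),$$

independently of $X_A$ and of the other branches. We may therefore specify a branch by any change probability in $[0,\frac12]$. Let $P_\theta$ be the distribution of the pattern $X=(X_A,X_B,X_C,X_D)$.

Fix $r\in(0,1)$ and $\nu\in(0,\infty]$. Let $P_\varepsilon$ be the model in $\mathcal T_{AB}$ whose branches to $B$ and $D$ have length $\nu$ and whose other three branches have length $\varepsilon$. Let $P_{\rm inv}$ be the model with all lengths zero. Chang's example is the mixture

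$$P^\varepsilon_{\rm mix}=(1-r)P_\varepsilon+rP_{\rm inv}.$$

We observe independent characters from $P^\varepsilon_{\rm mix}$ and write $F_n$ for the empirical distribution of the first $n$ patterns. As $\varepsilon\to0$ we have $P^\varepsilon_{\rm mix}\to P^0_{\rm mix}$, and for fixed $\varepsilon$ the strong law of large numbers gives $F_n\to P^\varepsilon_{\rm mix}$. Hence:

> $(\ast)$ If $\mathcal N$ is an open set of pattern distributions containing $P^0_{\rm mix}$, then for every sufficiently small $\varepsilon>0$, with probability 1, $F_n\in\mathcal N$ for all large $n$.

Under $P^0_{\rm mix}$ we have $X_C=X_A$. Put $U=X_A+X_B$ and $V=X_A+X_D$. These are both zero for an invariable character, and are independent Bernoulli variables of mean $p(\nu)$ for a variable one. With expectations taken under $P^0_{\rm mix}$, here and below,

$$q:=EU=EV=(1-r)p(\nu)\in(0,\tfrac12),\qquad \operatorname{Cov}(U,V)=r(1-r)p(\nu)^2>0. \tag{2.1}$$

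For a pattern distribution $F$, write $F_{IJ}=F\{X_I\ne X_J\}$. Then

$$F_{AB}=F_{CD}=F_{AD}=F_{BC}=q\qquad\text{when }F=P^0_{\rm mix}. \tag{2.2}$$

## 3. DISTANCE METHODS

Let $F(I,J)$ be the matrix of conditional probabilities of $X_J$ given $X_I$ under $F$, and let $d(F)$ be the vector of the six distances

$$d_{IJ}=-\tfrac14\log\det\{F(I,J)F(J,I)\}.$$

Both methods considered in [2] are applied to $d(F_n)$. The method of Cavender and Felsenstein [10] chooses the pairing $IJ|KL$ that minimizes $d_{IJ}+d_{KL}$. The method of Barry and Hartigan [12] chooses the topology of the tree whose vector of path lengths is nearest in Euclidean norm. The next result is Theorem 4.4 of [2]. We follow Chang's construction, with the triangle inequality in place of his least squares lemma.

*THEOREM 3.1*

*Let $r\in(0,1)$ and $\nu\in(0,\infty]$. For every sufficiently small $\varepsilon>0$, with probability 1 under $P^\varepsilon_{\rm mix}$, both distance methods choose $\mathcal T_{AC}$ for all large $n$.*

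*Proof.* At $F=P^0_{\rm mix}$ we have $d_{IJ}=-\frac12\log(1-2F_{IJ})$. Thus $d_{AC}=0$, and the four pairs in (2.2) have a common finite distance $a$. By (2.1),

$$1-2F_{BD}=E[(1-2U)(1-2V)]>(1-2q)^2,$$

so $b:=d_{BD}<2a$. Hence $d^0=d(P^0_{\rm mix})$ is the path length vector of the tree in $\mathcal T_{AC}$ with branches $0,b/2,0,b/2$ to $A,B,C,D$ and internal branch $a-b/2$. It lies in the open set

$$G=\{d\in\mathbb R^6:\ d_{AC}+d_{BD}<\min(d_{AB}+d_{CD},\,d_{AD}+d_{BC})\}.$$

No path length vector from $\mathcal T_{AB}$ or $\mathcal T_{AD}$ lies in $G$, since a tree's own pairing minimizes the sum.

Choose $\rho>0$ so that the ball of radius $2\rho$ about $d^0$ lies in $G$. Any $d$ with $\|d-d^0\|<\rho$ lies in $G$ and is farther than $\rho$ from every point outside $G$, so both methods choose $\mathcal T_{AC}$ at $d$. Since $d(F)$ is continuous near $P^0_{\rm mix}$, the result follows from $(\ast)$. ■

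## 4. MAXIMUM LIKELIHOOD

### 4.1. *BINARY CHARACTERS WITH INVARIABLE SITES*

With the conventions $\log0=-\infty$ and $0\log0=0$, define

$$\ell(F,\theta)=\sum_xF(x)\log[2P_\theta(x)].$$

The factor 2 only adds a constant, so a maximum likelihood estimate is a maximizer of $\ell(F_n,\theta)$ over all unmixed models $\theta$. Let $H(s)=-s\log s-(1-s)\log(1-s)$, a continuous function on $[0,1]$. The likelihood for a coin is largest at the observed frequency; that is,

$$s\log t+(1-s)\log(1-t)\le-H(s)\qquad(0\le s,t\le1). \tag{4.1}$$

The idea of the proof is that the topologies $\mathcal T_{AB}$ and $\mathcal T_{AD}$ must treat the changes leading to $B$ and to $D$ as independent coin tosses. By (2.1), these changes are positively correlated. A tree in $\mathcal T_{AC}$ can profit from the correlation, because one change on its internal branch affects both $B$ and $D$.

*PROPOSITION 4.1*

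*For every pattern distribution $F$,*

$$\ell(F,\theta)\le\begin{cases}-H(F_{AB})-H(F_{CD})&\text{if }\theta\in\mathcal T_{AB},\\ -H(F_{AD})-H(F_{BC})&\text{if }\theta\in\mathcal T_{AD}.\end{cases}$$

*Proof.* In $\mathcal T_{AB}$, the path from $A$ to $B$ shares no branch with the path from $C$ to $D$. So $X_A$, $X_A+X_B$, and $X_C+X_D$ are independent under $P_\theta$, and

$$2P_\theta(x)\le P_\theta\{X_A+X_B=x_A+x_B\}\,P_\theta\{X_C+X_D=x_C+x_D\}.$$

Take logarithms, average over $F$, and apply (4.1) to each of the two terms. For $\mathcal T_{AD}$, exchange $B$ and $D$. ■

*PROPOSITION 4.2*

*There is a model $\theta^*\in\mathcal T_{AC}$ that gives every pattern positive probability and satisfies $\ell(P^0_{\rm mix},\theta^*)>-2H(q)$.*

*Proof.* For $0<\eta<\frac12$, let $\theta_\eta\in\mathcal T_{AC}$ have change probabilities $0,q,\eta^2,q$ on the branches to $A,B,C,D$, and $\eta$ on the internal branch. Every pattern has positive probability, since the branches to $B,C,D$ may each change or not.

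Put $\mu(0)=1-q$, $\mu(1)=q$, and $w(u)=\mu(1-u)/\mu(u)$. Consider a pattern with $x_C=x_A$, and let $u=x_A+x_B$ and $v=x_A+x_D$. Conditioning on whether the internal branch changes gives

$$\begin{aligned}2P_{\theta_\eta}(x)&=(1-\eta^2)\,[(1-\eta)\mu(u)\mu(v)+\eta\,\mu(1-u)\mu(1-v)]\\&=\mu(u)\mu(v)\,(1-\eta^2)\,[1-\eta+\eta\,w(u)w(v)].\end{aligned}$$

Only such patterns occur under $P^0_{\rm mix}$, so

$$\ell(P^0_{\rm mix},\theta_\eta)+2H(q)=\log(1-\eta^2)+E\log[1-\eta+\eta\,w(U)w(V)].$$

The right side vanishes at $\eta=0$. Since $Ew(U)=Ew(V)=\mu(1)+\mu(0)=1$, its derivative there is

$$E[w(U)w(V)]-1=\operatorname{Cov}(w(U),w(V))=[w(1)-w(0)]^2\operatorname{Cov}(U,V).$$

This is positive by (2.1), because $q<\frac12$ gives $w(0)<1<w(1)$. Take $\theta^*=\theta_\eta$ for a small $\eta>0$. ■

We can now prove Chang's theorem, including the stronger conclusion reached in his proof, which identifies the limiting topology.

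*THEOREM 4.3*

*Let $r\in(0,1)$ and $\nu\in(0,\infty]$. For every sufficiently small $\varepsilon>0$, with probability 1 under $P^\varepsilon_{\rm mix}$, for all large $n$ the model $\theta^*$ has strictly greater likelihood than every model in $\mathcal T_{AB}\cup\mathcal T_{AD}$. Thus maximum likelihood over unmixed Markov models eventually chooses $\mathcal T_{AC}$, without ties, although the true topology is $\mathcal T_{AB}$.*

*Proof.* Define

$$\Delta(F)=\ell(F,\theta^*)+\min\{H(F_{AB})+H(F_{CD}),\ H(F_{AD})+H(F_{BC})\}.$$

By Proposition 4.1, $\ell(F,\theta^*)-\ell(F,\theta)\ge\Delta(F)$ for all $\theta\in\mathcal T_{AB}\cup\mathcal T_{AD}$. The function $\Delta$ is continuous because every $P_{\theta^*}(x)$ is positive, and $\Delta(P^0_{\rm mix})>0$ by (2.2) and Proposition 4.2. Apply $(\ast)$ to $\mathcal N=\{F:\Delta(F)>0\}$. ■

### 4.2. *MORE STATES AND OTHER RATE DISTRIBUTIONS*

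The proof did not require any unmixed tree to fit $P^0_{\rm mix}$ exactly, and this makes it easy to extend. In the Jukes–Cantor model [13] with $k$ states, identify the states with the integers modulo $k$. Let $\mu_s$ be the law of a variable that is set to 0 with probability $s$ and is otherwise drawn uniformly. The state $X_A$ is uniform, and a branch of length $t$ adds an independent increment with law $\mu_s$, where $s=e^{-kt/(k-1)}$. We call $s$ the *retention probability* of the branch.

*THEOREM 4.4*

*Let $k\ge2$ and $0<\nu<\infty$, and let $R$ be a finite nonnegative random variable that is not almost surely constant. Suppose that characters evolve independently under the $k$-state Jukes–Cantor model on the tree of $P_\varepsilon$, each with all branch lengths multiplied by its own independent copy of $R$. For every sufficiently small $\varepsilon>0$, with probability 1, maximum likelihood over unmixed $k$-state Jukes–Cantor models chooses $\mathcal T_{AC}$, without ties, for all large $n$.*

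*Proof.* Write $P^\varepsilon_{\rm mix}$ for the new pattern distribution. Bounded convergence gives $P^\varepsilon_{\rm mix}\to P^0_{\rm mix}$, so $(\ast)$ still holds. Replace 2 by $k$ in the definition of $\ell$.

For $\theta\in\mathcal T_{AB}$, the variables $X_A$, $X_B-X_A$, and $X_D-X_C$ are independent. The proof of Proposition 4.1 applies, with Gibbs' inequality $\sum f\log g\le\sum f\log f$ for probability vectors in place of (4.1). It bounds $\ell(F,\theta)$ by minus the sum of the entropies of $X_B-X_A$ and $X_D-X_C$ under $F$. Exchanging $B$ and $D$ gives the bound for $\mathcal T_{AD}$. Both bounds are continuous in $F$.

Let $S=e^{-k\nu R/(k-1)}$, which is nonconstant, and put $s=ES\in(0,1)$ and $\mu=\mu_s$. Under $P^0_{\rm mix}$ we have $X_C=X_A$. Given $S$, the differences $U=X_B-X_A$ and $V=X_D-X_A$ are independent with law $\mu_S$, so each has unconditional law $\mu$. At $P^0_{\rm mix}$ both bounds therefore equal $-2h$, where $h$ is the entropy of $\mu$.

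For $0<\eta<1$, let $\theta_\eta\in\mathcal T_{AC}$ have retention probabilities $1,s,1-\eta^2,s$ on the branches to $A,B,C,D$, and $1-\eta$ on the internal branch. It gives every pattern positive probability. With $w_z(u)=\mu(u-z)/\mu(u)$, conditioning on the internal increment gives

$$\ell(P^0_{\rm mix},\theta_\eta)+2h\ge\log(1-\eta^2)+E\log\Big[1-\eta+\frac\eta k\sum_zw_z(U)w_z(V)\Big]. \tag{4.2}$$

The function $m_z(t)=\sum_u\mu_t(u)w_z(u)$ is affine in $t$, so $Em_z(S)=m_z(s)=1$. For $z\ne0$ its slope is nonzero, since $m_z(1)=\mu(-z)/\mu(0)<1$. The right side of (4.2) vanishes at $\eta=0$, and by conditional independence its derivative there is

$$\frac1k\sum_z\big(E[m_z(S)^2]-1\big)=\frac1k\sum_z\operatorname{Var}m_z(S)>0.$$

So for some small $\eta>0$, the continuous function $\ell(F,\theta_\eta)$ exceeds both bounds at $F=P^0_{\rm mix}$, and hence on a neighborhood. Apply $(\ast)$. ■

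## 5. DISCUSSION

In the binary proof, rate heterogeneity enters only through the covariance (2.1). A change on one long branch is evidence that the character is variable, which makes a change on the other more likely. An unmixed model can express this association only by giving $B$ and $D$ a shared branch. The same covariance misleads the distance methods in Section 3.

The explicit bound also avoids a delicate point. The uniform continuity step in [2] treats $\prod_xP_\theta(x)^{P(x)}$ as jointly continuous in $P$ and $\theta$. This fails at the tree that fits $P^0_{\rm mix}$ exactly. That tree forces $X_A=X_C$, so the product is positive for $P=P^0_{\rm mix}$ but zero for $P=P^\varepsilon_{\rm mix}$ whenever $\varepsilon>0$. The step can be repaired by slightly lengthening the branch to $C$, and the conclusion is unaffected. In Proposition 4.2 the change probability $\eta^2$ serves this purpose: it makes every pattern possible at no first-order cost.

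Like the original argument, ours does not determine the largest $\varepsilon$ for which maximum likelihood fails. It also concerns only likelihoods computed under a single rate, and makes no claim about methods that fit a rate distribution along with the tree.
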